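\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Exponent of the Typical Size of Observers and Diagnosers in Uniformly Random Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observers and diagnosers of discrete event systems can have exponentially many states, but experiments on random systems suggest a polynomial law. This note proves such a law and identifies its exponent. The plant is a uniformly random complete deterministic automaton with $n$ states, one initial state, and fixed numbers $k\ge2$ of observable and $u\ge1$ of unobservable events. With probability tending to one, its observer has $n^{c_u\ln k+o(1)}$ states, for an explicit constant $c_u$ ($c_1\approx0.732$, $c_2\approx0.371$). Its diagnoser has $n^{1+c_1\ln k+o(1)}$ states if the fault is the only unobservable event, and $n^{c_{u-1}\ln k+o(1)}$ states otherwise. For an unknown initial state, we also find the exponent of the observer when transitions are present with constant probabilities, equal for all observable events. The results hold in probability and bound the expected size only from below.
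\end{abstract}

\section{Introduction}

State estimation and fault diagnosis of partially-observed discrete event systems (DES) rest on two constructions, the observer and the diagnoser \cite{sampath,cl}. Both can be exponentially larger than the plant \cite{cl,rintanen}. Polynomial tests of diagnosability avoid them \cite{jiang,yoo}, but they remain in wide use, because their size is usually far from the worst case.

Distributed diagnosis is a case in point. Wang, Baldi, Yu and Yin \cite{wang} verify diagnosability under transmission delays by an observer-based method, and each of their agents runs a diagnoser or an observer. To support the practicality of this approach, they refer to the experiments of Clavijo and Basilio \cite{clavijo}. That study sampled deterministic automata with $n$ states and $m$ events, and fitted the law
\begin{equation}\label{emp}
n^{0.77\log m+0.63}
\end{equation}
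to the average number of diagnoser states. To our knowledge, no proof of such a law has been published.

Rigorous results on related models point in both directions. The subset construction is small for random automata with a quadratic number of transitions \cite{baburin}, \cite[Sec.~10]{cdkn}. It is super-polynomial for the reversal of a random deterministic automaton \cite{defelice}. Closest to our setting, Carayol, Duchon, Koechlin and Nicaud \cite{cdkn} add a \emph{single} transition to a random deterministic automaton. For every $d$, determinization then yields more than $n^d$ states with probability bounded away from zero. An unobservable event adds $n$ nondeterministic choices, so one could suspect that (\ref{emp}) only reflects small values of $n$.

We show that a law of the form (\ref{emp}) does describe the typical size. For a fixed event set with at least two observable events, and with probability tending to one, we obtain:
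\begin{itemize}
\item the exact exponent of the observer of a uniformly random plant, and of a randomly thinned plant with unknown initial state (Theorem~\ref{TO});
\item the exact exponent of the diagnoser of a uniformly random plant with one initial state (Theorem~\ref{TD});
\item for the latter plants, a polynomial bound on the number of estimates of an agent in the two-agent architecture of \cite{wang}, if delay and deadline are $O(\ln n)$ (Corollary~\ref{CD}).
\end{itemize}
The reason is that the observer acts as a sliding window of a sharply defined logarithmic length. After a short transient, the estimate determines the observations in a slightly shorter window. It is determined, up to $o(\ln n)$ bits, by those in a slightly longer one.

The main difficulty is that this must hold for \emph{every} observation sequence, while the same random transitions are reused at every step. We borrow three tools. The distinction between thin and thick backward neighborhoods comes from work on the diameter of random graphs \cite{rw,abp}. Transitions are exposed gradually as in \cite{abp,cdkn}. Paths are counted by their coincidences as in \cite{bs}. The additional step is to show that many disjoint thin paths force the observation to be piecewise periodic. This reduces polynomially many observations to a bounded number.

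Section~\ref{pre} introduces the model. Section~\ref{law} states the size law, Section~\ref{pf} proves it, and Section~\ref{con} concludes.

\section{Preliminaries}\label{pre}

A plant is an automaton $G=(X,E,\alpha,X_0)$ with states $X=\{1,\dots,n\}$, initial states $X_0$, and a partial deterministic transition function $\alpha$, extended to strings as usual. The event set $E$ consists of a set $E_o$ of $k\ge2$ observable events and a set $E_{uo}$ of $u\ge1$ unobservable events. The fault is an event $f\in E_{uo}$. We write $P_{E'}$ for the projection onto $E'\subseteq E$, and call the elements of $E_o^*$ \emph{words}.

The estimate after a word $w$ is
\[
\cE(w)=\{\alpha(x_0,s)\mid x_0\in X_0,\ P_{E_o}(s)=w\}.
\]
Define $\cN(w)$ and $\cF(w)$ in the same way, using only the strings $s$ without $f$ and with $f$, respectively. The states of the \emph{observer} $\Obs(G)$ are the sets $\cE(w)\ne\emptyset$. The states of the \emph{diagnoser} $\Diag(G)$ are the corresponding pairs $(\cN(w),\cF(w))$ \cite{cl}. We write $|\cdot|$ for the number of states. Requiring $s$ to end with an observable event, as in \cite{sampath}, changes these numbers by a factor of at most $k+1$.

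\begin{definition}[Random plant]
Fix densities $p_e\in(0,1]$ for $e\in E$, with $p_e=p$ for all $e\in E_o$. Independently for each pair $(x,e)$, the transition $\alpha(x,e)$ is defined with probability $p_e$, and its target is then uniform on $X$. The plant is \emph{uniform} if all densities equal $1$.
\end{definition}

Thus a uniform plant is drawn uniformly from all complete transition functions. The events and densities are fixed as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. Put
\[
\lambda=\sum_{e\in E_{uo}}p_e,\qquad \mu=p+\lambda .
\]
Let $\eta$ be the smallest positive solution of $\eta=e^{\mu(\eta-1)}$. This is the extinction probability of a branching process with Poisson$(\mu)$ offspring \cite{an}. We have $\eta=1$ for $\mu\le1$, and $\mu\eta<1$ for $\mu\ne1$. Define
\begin{equation}\label{rho}
\rho=\frac{p\eta}{1-\lambda\eta},\quad
L^*=\frac{\ln n}{\ln(1/\rho)},\quad
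\gamma=\frac{\ln k}{\ln(1/\rho)} .
\end{equation}
If $\mu\neq1$, then $0<\rho<1$ and $k^{L^*}=n^\gamma$. If $\mu=1$, then $\rho=1$ and we set $\gamma=\infty$.

\subsection{Illustrative example}

\begin{example}[How an estimate remembers]\label{ex}
Take the states $0,0',1,\dots,m$, the initial state $0$, and $E_o=\{a,b\}$. State $0$ has self-loops labeled $a$ and $b$. Let $\alpha(0,f)=0'$, $\alpha(0',a)=1$, and $\alpha(j,a)=\alpha(j,b)=j+1$ for $1\le j<m$. Then $j\in\cE(w)$ if and only if the $j$th last letter of $w$ is $a$, so the observer has $2^m$ states.

Now add the transition $\alpha(0',f)=j$. After $m$ observations, the states $j,\dots,m$ belong to every estimate, and only $j-1$ letters are remembered. Memory is therefore carried by paths that are not fed from the side. In a random plant, such paths survive one more observation at rate $\rho$, and they die out after about $L^*$ observations. \hfill$\Box$
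\end{example}

\section{The Size Law}\label{law}

\subsection{Observers and Diagnosers}

\begin{theorem}\label{TO}
Let $G$ be a random plant. Assume that either
\begin{enumerate}
\item[(a)] $X_0=X$, or
\item[(b)] $p_f=1$ and $X_0\neq\emptyset$ is fixed independently of $\alpha$.
\end{enumerate}
Then $\ln|\Obs(G)|/\ln n\to\gamma$ in probability.
\end{theorem}

For a uniform plant, write $\eta_u$ for $\eta$. Then $\gamma=c_u\ln k$, where
\begin{equation}\label{cu}
c_u=\frac{1}{\ln(1/\eta_u-u)},\qquad \eta_u=e^{(u+1)(\eta_u-1)}<1 .
\end{equation}
Numerically, $c_1\approx0.732$, $c_2\approx0.371$ and $c_3\approx0.259$. The sequence $c_u$ is decreasing. Indeed, $\theta=\mu\eta$ is the solution in $(0,1)$ of $\theta e^{-\theta}=\mu e^{-\mu}$, so it decreases as $\mu=u+1$ grows, and $1/\eta_u-u=1+\mu(1/\theta-1)$.

\begin{theorem}\label{TD}
Let $G$ be a uniform plant with a fixed initial state $x_0$. Then $\ln|\Diag(G)|/\ln n\to\beta$ in probability, where
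\[
\beta=\begin{cases}1+c_1\ln k,&\text{if }u=1;\\ c_{u-1}\ln k,&\text{if }u\ge2.\end{cases}
\]
\end{theorem}

\begin{example}[Comparison with the empirical law]
Let $u=1$, so that there are $m=k+1$ events. For $m=3,5,10,20$, Theorem~\ref{TD} gives $\beta\approx1.51,\,2.01,\,2.61,\,3.15$. With the logarithm read as natural, (\ref{emp}) gives $1.48,\,1.87,\,2.40,\,2.94$. The comparison is only indicative, since (\ref{emp}) was fitted at finite sizes and under its own sampling scheme. Note also that $\beta<2$ exactly when $k\le3$. In that range the diagnoser is typically below the quadratic size bound of the verifiers in \cite{jiang,yoo}. \hfill$\Box$
\end{example}

\begin{remark}[Scope]\label{scope}
The theorems also give the exponent of the mean of any fixed number of independent samples, which is what an experiment reports. They give no upper bound on the expectation, since rare plants could dominate it. Also, they measure the cost of a construction and do not assert diagnosability. A complete plant is never diagnosable.
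\end{remark}

\subsection{Distributed Diagnosis with Delays}

In the two-agent architecture of \cite{wang}, an agent observes $E_i\subseteq E_o$ at once. It receives the other observable events, with timestamps, within $d$ steps. A string $s$ is \emph{consistent} with its time-ordered record $r\in E_o^*$ if
\[
s=s's'',\quad |s''|\le d,\quad r=P_{E_o}(s')P_{E_i}(s'').
\]
As in \cite{wang}, let $\Delta(s)$ count the steps since the first fault, up to a deadline $K$, with $\Delta(s)=-1$ if there is no fault. The \emph{delayed estimate} for $r$ is the set of pairs $(\alpha(x_0,s),\Delta(s))$ over all consistent strings $s$.

\begin{corollary}\label{CD}
For the plant of Theorem~\ref{TD}, w.h.p.\ and simultaneously for all $E_i$, $d$ and $K$, there are at most $k^{d+K}n^{\beta+o(1)}$ delayed estimates.
\end{corollary}

\begin{proof}
Fewer than $k^{d+K}$ records are shorter than $d+K$. Write any other record as $r'r''$ with $|r''|=d+K$. Its consistent strings are the strings $s_1s_2$ with $P_{E_o}(s_1)=r'$ and $s_2$ consistent with $r''$. Since $|s_2|\ge K$, we have $\Delta(s_1s_2)=K$ if $s_1$ contains $f$, and $\Delta(s_1s_2)=\Delta(s_2)$ otherwise. So the delayed estimate is determined by $r''$ and $(\cN(r'),\cF(r'))$. Now apply Theorem~\ref{TD}.
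\end{proof}

\begin{example}[The cost of sharing]
Consider a uniform plant with one fault and four other events, of which two agents observe two each. Without communication, each agent has $k=2$ and $u=3$, so its diagnoser has exponent about $0.26$. The diagnoser for the pooled observations has exponent about $2.01$. If $d+K=o(\ln n)$, the exponent of the number of delayed estimates is no larger. \hfill$\Box$
\end{example}

\section{Proof of the Size Law}\label{pf}

Fix $0<\eps\le1/2$, and put
\[
M=\lceil\ln^2n\rceil,\quad h=\lceil\sqrt{\ln n}\,\rceil,\quad t_0=\lceil\eps\ln n\rceil .
\]
Throughout, $n$ is large. Implied constants may depend on all fixed parameters, but not on the words considered.

\subsection{Unfolding and Exploring the Plant}

For a word $w=w_1\cdots w_m$, the \emph{unfolding} $G_w$ is the directed graph with nodes $(x,t)$, where $x\in X$ and $0\le t\le m$. We call $t$ the \emph{layer} of the node. The arcs are
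\begin{align*}
(x,t-1)&\to(\alpha(x,w_t),t),\\
(x,t)&\to(\alpha(x,e),t),\qquad e\in E_{uo}.
\end{align*}
Each arc \emph{uses} one transition of $G$. An \emph{ancestor} of a node is any node with a path to it, including the node itself. A node is \emph{reached} if it has an ancestor in $X_0\times\{0\}$. Thus $x\in\cE(w)$ if and only if $(x,m)$ is reached.

\begin{definition}[Thick and thin nodes]
A node $(x,t)$ with $t\ge h$ is \emph{thick} if $\mu>1$ and at least $M$ distinct states occur among its ancestors in layers $t-h,\dots,t$. Every other node with $t\ge h$ is \emph{thin}. A path is thin if all its nodes are thin.
\end{definition}

For a given plant, thickness depends only on $x$ and the letters $w_{t-h+1}\cdots w_t$.

We reveal $G$ gradually and keep a set of \emph{seen} states, to which any state may be added. We may read a transition $\alpha(z,e)$. We may also ask whether $\alpha(z,e)=y$ for a seen state $y$; this is a \emph{question about} $y$. Both ends of every transition found become seen. A seen state about which no question has been asked is \emph{fresh}, and so is any node with that state.

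Given the answers so far, the undetermined transitions are independent. Each has its original law, conditioned on avoiding the seen states for which the answer was no. All our explorations see $o(n)$ states. Hence an undetermined $e$-transition enters a state that has not been excluded with probability $(1+o(1))p_e/n$, and at least $p_e/n$. Suppose that we ask, for the first time, all questions about $y$ for an event $e$. Then the number of unseen sources found is asymptotically Poisson$(p_e)$, and with probability $1-o(1)$ no new transition from a seen source is found. These estimates are uniform over the past of the exploration.

Let $\cT$ be the branching process in which an individual has, independently, Poisson$(p_e)$ children of each type $e\in E_{uo}$ and Poisson$(p)$ \emph{observable} children. Its extinction probability is $\eta$. For small $\kappa>0$, obtain $\cT_\kappa$ by multiplying these means by $1-\kappa$ and capping each of the $u+1$ numbers of children at $\lceil1/\kappa\rceil$. If $\mu>1$, then $\cT_\kappa$ is supercritical for small $\kappa$, and its extinction probability tends to $\eta$ as $\kappa\to0$.

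To \emph{expand} a fresh node $(y,t)$ with $t\ge1$, take each $e\in E_{uo}\cup\{w_t\}$ in turn. Ask the unseen states $z$ whether $\alpha(z,e)=y$, and stop after $\lceil1/\kappa\rceil$ positive answers. Each positive answer gives a fresh \emph{child}, which is $(z,t)$ if $e\in E_{uo}$ and $(z,t-1)$ otherwise. A child is thus an ancestor in $G_w$. An expansion sees $O(1)$ new states. Given the past, its numbers of children stochastically dominate those of $\cT_\kappa$.

\begin{lemma}\label{test}
Fix $\eta'>\eta$, and suppose that $o(n)$ states are seen.
\begin{enumerate}
\item[(i)] If $\mu>1$, a fresh node in a layer $\ge h$ can be shown to be thick with conditional probability at least $1-\eta'$. The test sees $O(M)$ new states, and asks only about these states and the state of the node.
\item[(ii)] Any $m=O(M)$ fresh nodes with distinct states, in layers $\ge h$, are all thin with conditional probability at most $(\eta')^m$.
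\end{enumerate}
\end{lemma}

\begin{proof}
For (i), choose $\kappa$ so that $\cT_\kappa$ is supercritical with extinction probability below $\eta'$. Expand breadth-first for $h$ generations, and stop once $M$ states are found. Each generation goes back at most one layer. A supercritical process with bounded offspring grows exponentially on survival \cite{an}, and $h/\ln M\to\infty$. So the test fails with probability less than $\eta'$.

For (ii), run the test on the nodes one after another. If $\mu\le1$, then $\eta'>1$ and there is nothing to prove.
\end{proof}

\subsection{Thick Nodes Are Always Reached}

\begin{lemma}\label{thick}
Let $\mu>1$. W.h.p., the following hold for all words $w$.
\begin{enumerate}
\item[(i)] Every thick node of $G_w$ has an ancestor in layer $0$.
\item[(ii)] If $p_f=1$ and $x_0$ is a fixed state, then $(\alpha(x_0,f),0)$ is an ancestor of every thick node in a layer $\ge t_0$.
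\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: many fresh ancestors.} Fix a word and a node $(x,t)$ with $t\ge2h+2$. Call its ancestors in layers $\ge t-h$ \emph{near}, and search for them as follows. If a known near ancestor is fresh, expand it. If none is, ask the remaining questions about arcs from layers $\ge t-h$ into known near ancestors, one at a time, until a fresh near ancestor appears. Stop after $M$ expansions, or when no question remains. The search sees $O(M)$ states.

If $(x,t)$ is thick, then $M$ expansions take place. Their numbers of children dominate independent bounded variables with mean greater than $1$. By Hoeffding's inequality, there is a constant $a>0$ such that, outside an event of probability $e^{-\Omega(M)}$, $M$ expansions yield at least $(1+a)M$ children. These have distinct states, and questions were asked only about the $M$ expanded states. So, outside that event, a thick node has at least $aM$ fresh ancestors with distinct states in layers $t-h-1,\dots,t$.

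\emph{Step 2: descent.} Expand these ancestors. Except with probability $e^{-\Omega(M)}$, we obtain $\Omega(M)$ observable children, and by Lemma~\ref{test} one of them is thick. This argument involves only $x$ and the last $2h+2$ letters, and $nk^{2h+2}e^{-\Omega(M)}\to0$. Hence, w.h.p., for all words, every thick node in a layer $t\ge2h+2$ has a thick ancestor in one of the layers $t-h-2,\dots,t-1$.

To deduce (i), prepend $2h+2$ letters to $w$. A thick node remains thick, and repeated descent gives it an ancestor in a layer $\le2h+1$ of the longer unfolding. A path from this ancestor crosses layer $2h+2$, which is layer $0$ of $G_w$.

\emph{Step 3: proof of (ii).} By descent, it suffices to treat the layers $t_0\le t\le t_0+h+1$. This leaves $n^{O(1)}$ pairs of a word of length $t$ and a state $x$. First read the states $\alpha(x_0,f^j)$ for $1\le j\le\lceil n^{0.4}\rceil$. W.h.p.\ they are distinct. Condition on their values, and call their set $Z$. Every node of $Z\times\{0\}$ has $(\alpha(x_0,f),0)$ as an ancestor.

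Fix one pair and run Step 1. Then proceed in rounds. In a round, we expand each current fresh node and its children of type $f$, recursively, for a total of $D$ generations. The observable children found become the current nodes. Each node yields a bounded number of fresh nodes one layer earlier. Since $p_f=1$, this number dominates a variable whose mean tends to $pD$ as $\kappa\to0$. Choose $D$ and $\kappa$ so that this mean exceeds $2e^{4/\eps}$. By Hoeffding's inequality, each round multiplies the number of current nodes by at least $e^{4/\eps}$, except with probability $e^{-\Omega(M)}$. After each round, keep at most $\lceil n^{0.7}\rceil$ of them.

After $\lceil t_0/4\rceil$ rounds this cap has been reached. The current nodes occupy at most $h+2$ layers, all above layer $1$. Keep those in the most populated layer, and continue down to layer $1$. We obtain a set $Y$ of at least $n^{0.65}$ fresh states such that $Y\times\{1\}$ consists of ancestors of $(x,t)$. In total, $O(n^{0.7}\ln n)$ states are seen.

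The transition $\alpha(z,w_1)$ is determined for at most $M$ states $z\in Z$, since this can happen only for states expanded in Step 1. The remaining ones enter $Y$ independently, each with probability at least $pn^{-0.35}$. They all miss $Y$ with probability $\exp(-\Omega(n^{0.05}))$. A union bound over the $n^{O(1)}$ pairs completes the proof.
\end{proof}

\subsection{Thin Paths Are Few}

In this subsection $\mu\ne1$. A \emph{crossing} of $w$ is a thin path in $G_w$ from layer $h$ to layer $|w|$. Put
\[
\ell=\lceil\eps L^*\rceil,\qquad t_1=h+\ell,\qquad t_2=|w|-\ell .
\]
The \emph{middle} of a crossing is its part in layers $t_1,\dots,t_2$. A \emph{fork} of a set $H$ of transitions is a state with at least two outgoing transitions in $H$.

\begin{lemma}\label{skel}
There is $c>0$ such that the following holds for every constant $A>0$. Fix a word $w$ with $(1+\eps)L^*+h\le|w|\le4L^*$. With probability $1-O(n^{-cA})$, there is a set $H$ of fewer than $A\ln n$ transitions, with fewer than $A$ forks, that contains every transition used by the middle of a crossing of $w$.
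\end{lemma}

\begin{proof}
\emph{Weights.} By continuity, we can choose $\eta'>\eta$ and $\zeta>1$ such that $\xi=\zeta\eta'$ satisfies
\[
\mu\xi<1,\qquad \tilde\rho:=\frac{p\xi}{1-\lambda\xi}\le\rho^{1-\eps/3}.
\]
Then
\begin{equation}\label{small}
\tilde\rho^{\,\ell}\le n^{-\eps/3},\qquad n\tilde\rho^{\,(1+\eps)L^*}\le n^{-\eps/3}.
\end{equation}
Give an arc labeled $e$ the weight $p_e\xi$, and multiply weights along a path. From a given starting layer, each label is either unobservable or the next letter of $w$. So the label sequences of length $m$ have total weight at most $(\mu\xi)^m$. Those with at least $j$ observable labels have total weight at most $\sum_{i\ge j}\tilde\rho^{\,i}/(1-\lambda\xi)=O(\tilde\rho^{\,j})$.

\emph{Construction of $H$.} Start with $H=\emptyset$, and let $V$ denote the set of states incident to the current $H$. A \emph{loop} is a nonempty thin path from layer $t_1$ whose states lie outside $V$ and are distinct, except that the last equals the first. Add the transitions of loops to $H$, one loop at a time, until no loop remains.

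Next, suppose that the middle of some crossing uses a transition outside $H$. Take its first such arc, and let $y$ be the state at its tail. Extend the arc forward along the crossing. Stop at the first state, beginning with the head of the arc, that is in $V$ or has already occurred on this subpath, or at the end of the crossing. If $y\notin V$, then extend backward by the same rule. Call the resulting path an \emph{ear}, add its transitions to $H$, and repeat. The final $H$ contains the transitions of all middles.

Call an end of an ear \emph{tied} if its state was in $V$ or already on the subpath when the extension stopped, and \emph{free} otherwise. An ear with $m$ arcs and $\phi$ free ends brings $m-1+\phi$ new states. If $\phi=1$, it has at least $\ell$ observable arcs. If $\phi=2$, it is a whole crossing and has at least $(1+\eps)L^*$ of them.

We check that the transitions of an ear are distinct and new. All arcs but the first have distinct source states outside $V$. If $y\in V$, the first arc is new by choice, and its source differs from the others. If $y\notin V$, the chosen arc is the first one of the middle, so it starts in layer $t_1$. The forward extension then cannot end at $y$, because no loop remains. Hence the first arc of the ear enters a state outside $V$ that no other arc of the ear enters, which proves the claim. It also follows that each ear creates at most one fork. Loops create none.

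\emph{Counting.} By Lemma~\ref{test}, the expected number of thin paths with $M$ arcs and distinct states is $O(n\ln n\,(\mu\eta')^M)$, which is smaller than every power of $1/n$. So we may assume that all loops and ears have $O(M)$ arcs.

Define the \emph{score} as $|H|+b\ln n$, where $b$ is the number of ears. It suffices to bound the probability that the score reaches $A\ln n$. If it does, stop the construction at that moment. We then have a set of loops followed by a list of ears, with $O(M)$ arcs in total. Describe each of them by its starting layer, labels and states. Reading the transitions and then applying Lemma~\ref{test}(ii), with one node for each state, shows that a given description occurs with probability at most
\[
(\eta')^{|V|}\prod_{(z,e)\in H}\frac{p_e}{n}.
\]
Multiply this bound by $\zeta^{|H|}$ and sum over all descriptions.

A loop with $m$ arcs has $m$ new states, so one loop contributes at most $C=\sum_{m\ge1}(\mu\xi)^m$. Unordered sets of loops contribute at most $\sum_jC^j/j!=e^C$.

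An ear with $m$ arcs has $O(\ln n)$ possible starting layers, at most $n^{m-1+\phi}$ choices of new states, and $O(M^2)$ choices for its tied ends. It therefore contributes $n^{\phi-1+o(1)}$ times the total weight of its possible label sequences. By (\ref{small}), this is at most $n^{-\eps/3+o(1)}$ for each $\phi\in\{0,1,2\}$.

The sum thus remains bounded if each term is also multiplied by $n^{\eps b/4}$. Let $c=\min\{\ln\zeta,\eps/4\}$. A score of at least $A\ln n$ implies $\zeta^{|H|}n^{\eps b/4}\ge n^{cA}$, so it is reached with probability $O(n^{-cA})$.
\end{proof}

A union bound over all words requires a large $A$, which would lose the exact exponent. The next lemma applies Lemma~\ref{skel} twice, first with a large $A$ and then with a small one.

\begin{lemma}\label{cut}
Let $L=\lceil(1+4\eps)L^*\rceil$. W.h.p., for every word $w$ of length $L$, there is a set $C(w)$ of fewer than $\eps\ln n$ nodes that meets every crossing of $w$.
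\end{lemma}

\begin{proof}
By Menger's theorem, it suffices to show that no such word has $\eps\ln n$ or more node-disjoint crossings. Choose $A$ with $k^Ln^{-cA}\to0$. W.h.p., the conclusion of Lemma~\ref{skel} holds for all words of length $L$. Suppose that one of them, $w$, has at least $\eps\ln n$ disjoint crossings.

Put $D=\lfloor\eps\ln n/(4A)\rfloor$ and $R=\lceil2A/\eps\rceil$. Cut $w'=w_{t_1+1}\cdots w_{t_2}$ into consecutive blocks of length $D$, the last possibly shorter. There are $O(1)$ blocks. Consider a block $w_{t+1}\cdots w_{t+m}$ with $m\ge R$.

Fewer than $A(D+1)$ nodes in layers $t,\dots,t+m$ have a fork as their state. So at least $(\eps/2)\ln n$ of the crossings meet no fork in these layers. To read $w_{t+1},\dots,w_{t+R}$, they take at least $A\ln n>|H|$ arcs in total. Two of these arcs use the same transition. By disjointness they enter different layers, say $t+i$ and $t+j$ with $i<j\le R$.

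From these arcs onward, both paths follow the unique outgoing transitions in $H$, and hence read the same letters. Thus
\[
w_{t+i+s}=w_{t+j+s},\qquad 0\le s\le m-j .
\]
The block is determined by $i$, $j$ and its first $R$ letters. So each block, including a short last one, has at most $R^2k^R$ possible values. It follows that $w'$ belongs to a set $W$ of $O(1)$ words that does not depend on $G$.

We have $|w'|=L-h-2\ell\ge(1+\eps)L^*+h$. Apply Lemma~\ref{skel} with $A=\eps$ to each word of $W$. W.h.p., for each of them, the middles of its crossings use fewer than $\eps\ln n$ transitions. But our crossings of $w$ restrict to at least $\eps\ln n$ disjoint crossings of $w'$, and these use distinct transitions when they enter any given layer. This is a contradiction.
\end{proof}

\subsection{Recent Observations Are Remembered}

The next lemma holds for every $\mu$.

\begin{lemma}\label{wit}
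Fix $\tau>0$ with $\tau\ln(1/\rho)<1$, and let $m=\lfloor\tau\ln n\rfloor$. W.h.p., for every word $v$ of length $h$ and all distinct words $w,w'$ of length $m$, there is a state $x$ such that:
\begin{enumerate}
\item[(i)] in $G_{w'}$, the node $(x,m)$ has no ancestor in layer $0$;
\item[(ii)] in $G_{vw}$, the node $(x,h+m)$ has an ancestor in layer $h$, which is thick if $\mu>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The branching process.} Stop each line of descent in $\cT$ at its $j$th observable child. Let $\pi_j$ be the probability that the stopped tree is finite and has exactly one stopped individual. For $j=1$, let $g$ be the generating function of the number of stopped individuals, restricted to finite trees. Then
\[
g(z)=\exp\big(p(z-1)+\lambda(g(z)-1)\big),
\]
so $g'(1-\lambda g)=pg$. The generating function for general $j$ is the iterate $g^{\circ j}$. The numbers $q_j=g^{\circ j}(0)$, $j\ge1$, are positive and increase to $\eta$. By the chain rule,
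\[
\pi_j=(g^{\circ j})'(0)=\prod_{i=1}^{j}\frac{pq_i}{1-\lambda q_i},
\]
and therefore $\pi_j^{1/j}\to\rho$.

Choose $\rho'<\rho$ with $a:=\tau\ln(1/\rho')<1$, and then $J$ with $\pi_J>(\rho')^J$. Choose $B>J$ so that this inequality remains true when only stopped trees with at most $B$ individuals are counted.

\emph{Probes.} A \emph{probe} of depth $j\le J$ starts at a fresh node $(y,t)$. By asking all relevant questions, it finds all ancestors in layers $t-j+1,\dots,t$, and all tails in layer $t-j$ of arcs that enter them. It aborts as soon as a seen source answers yes or it has met more than $B$ states. It \emph{succeeds} if it does not abort and finds exactly one such tail.

In this proof, transitions are found only through questions, so no known transition enters a fresh state. After a successful probe, the tail is fresh, and every path from a layer $\le t-j$ to $(y,t)$ passes through it. While $o(n)$ states are seen, the conditional probability of success converges to the corresponding probability for $\cT$. It exceeds $(\rho')^J$ for $j=J$, and it is bounded away from zero for $j<J$. A chain of probes therefore crosses any $s$ layers with conditional probability $\Omega((\rho')^s)$.

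\emph{Trials.} Fix $v,w,w'$, and let $t$ be the last position with $w_t\ne w'_t$. A trial starts at $(x,m)$ for an unseen state $x$, and has three stages.

First, chain probes from layer $m$ to a node $(y,t)$. These probes are valid for both $w$ and $w'$. Second, ask all questions about $y$ for the events in $E_{uo}\cup\{w_t,w_t'\}$. Require exactly one positive answer, given by an unseen state for the event $w_t$, and abort as soon as this fails. This stage succeeds with probability bounded away from zero. It leaves $(y,t)$ without entering arcs in $G_{w'}$, which gives (i). Third, chain probes along $w$ from the new state down to layer $0$. If $\mu>1$, apply the test of Lemma~\ref{test} to the final node, with the letters of $v$ and some $\eta'<1$. Success gives (ii).

A trial sees $O(M)$ states and succeeds with conditional probability $\Omega(n^{-a})$. Run $\lceil n^{(1+a)/2}\rceil$ trials. They see $o(n)$ states in total, and they all fail with probability $\exp(-\Omega(n^{(1-a)/2}))$. There are only $n^{O(1)}$ triples $(v,w,w')$, so a union bound completes the proof.
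\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{TO}]
Under (b) we have $\mu>1$. Under either assumption, w.h.p.\ all thick nodes in layers $\ge t_0$ are reached, for all words. This follows from Lemma~\ref{thick} if $\mu>1$, and it is vacuous otherwise.

\emph{Upper bound.} We may assume $\mu\ne1$. Consider a word $vw$ with $|v|\ge t_0$ and $|w|=L$, as in Lemma~\ref{cut}. Regard $G_w$ as the last part of $G_{vw}$. Any path from layer $0$ to the last layer contains a thick node of $G_w$ or a crossing of $w$. In the second case it meets $C(w)$.

Hence a node of the last layer is reached if and only if one of its ancestors is a thick node of $G_w$ or a reached node of $C(w)$. So $\cE(vw)$ is determined by $w$ and one bit for each node of $C(w)$. Counting the shorter words separately gives, w.h.p.,
\[
|\Obs(G)|\le k^L\,2^{\eps\ln n}+k^{L+t_0}\le n^{\gamma+O(\eps)},
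\]
where the last implied constant does not depend on $\eps$. Now let $\eps\to0$.

\emph{Lower bound.} Take $\tau$ and $m$ as in Lemma~\ref{wit}. Under (a), the state given by that lemma lies in $\cE(w)\setminus\cE(w')$. Under (b), Lemmas~\ref{thick}(ii) and~\ref{wit} give
\begin{equation}\label{sep}
\cF(v_1w)\not\subseteq\cE(v_2w')
\end{equation}
for all distinct $w,w'$ of length $m$ and all words $v_1,v_2$ with $|v_1|\ge t_0$. Here Lemma~\ref{wit} is applied with $v$ equal to the last $h$ letters of $v_1$. In both cases there are at least $k^m=n^{\tau\ln k+o(1)}$ distinct nonempty estimates. Let $\tau$ increase to $1/\ln(1/\rho)$, which is infinite if $\mu=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TD}]
Take $vw$ as in the upper bound above. By Lemma~\ref{thick}(ii), every thick node of $G_w$ is reached by a path that contains $f$. So its descendants in the last layer all contribute to $\cF(vw)$. Every path to the last layer that avoids these nodes meets $C(w)$. For each node of $C(w)$, record whether it is reached, and whether it is reached by a path containing $f$. These bits and $w$ determine $\cF(vw)$. Thus $\cF$ is determined by the last $\lceil(1+4\eps)c_u\ln n\rceil$ letters and at most $2\eps\ln n$ bits. The words that are too short for this argument number $n^{c_u\ln k+O(\eps)}$.

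\emph{Case $u\ge2$.} The set $\cN$ is the estimate in the plant obtained by deleting $f$. This is a uniform plant with $u-1\ge1$ unobservable events, so Theorem~\ref{TO}(b) gives the lower bound. By the proof of that theorem, except for $n^{\beta+O(\eps)}$ short words, $\cN$ is determined by the last $\lceil(1+4\eps)c_{u-1}\ln n\rceil$ letters and at most $\eps\ln n$ bits. Since $c_u<c_{u-1}$, these letters include those needed for $\cF$. Hence $|\Diag(G)|\le n^{\beta+O(\eps)}$ w.h.p.

\emph{Case $u=1$.} Now $\cN$ is a single state, so $|\Diag(G)|\le n^{1+c_1\ln k+O(\eps)}$ w.h.p.

For the lower bound, let $S$ be the set of states accessible from $x_0$ by observable events. We use the following result \cite{grusho,cn}: in a uniformly random complete deterministic automaton over $k\ge2$ letters, w.h.p.\ $(\nu_k+o(1))n$ states are accessible from a fixed state, for a constant $\nu_k>1/2$. Hence $|S|\ge n/2$ w.h.p.

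Fix a word $v$ of length $t_0$, and take $m$ as in Lemma~\ref{wit}. For a word $w$ of length $m$, let $Q(w)$ be the number of ordered pairs $(x,x')\in X^2$ with $\alpha(x,vw)=\alpha(x',vw)$. If $x\ne x'$, the two runs can end in the same state only if some newly read transition enters $x$, $x'$ or a state already visited. This has probability $O(\ln^2n/n)$, so $Q(w)$ has expectation $O(n\ln^2n)$. By Markov's inequality, w.h.p.\ at least half of the words $w$ satisfy $Q(w)\le n\ln^3n$. For these words, the Cauchy--Schwarz inequality gives
\[
|\alpha(S,vw)|\ge\frac{|S|^2}{Q(w)}\ge\frac{n}{4\ln^3n}.
\]

For each $x\in S$, choose a word $s_x$ with $\alpha(x_0,s_x)=x$. Then $\cN(s_xvw)=\{\alpha(x,vw)\}$, and by (\ref{sep}) the set $\cF(s_xvw)$ determines $w$. Therefore, w.h.p.,
\[
|\Diag(G)|\ge\frac{k^m\,n}{8\ln^3n}=n^{1+\tau\ln k+o(1)}.
\]
Letting $\tau$ increase to $c_1$ and $\eps$ decrease to $0$ completes the proof.
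\end{proof}

\section{Conclusion}\label{con}

We have determined the exponent of the typical size of the observer and the diagnoser of a uniformly random plant, for a fixed event set with at least two observable events and at least one unobservable event. The exponent is affine in the logarithm of the number of observable events, in line with the experiments of \cite{clavijo}. Its slope is set by the length of the window of observations that the estimate retains.

Two questions are left open. The first is whether the expected size has the same exponent (cf.\ Remark~\ref{scope}). The second is the exponent for a known initial state when every unobservable event has density below one.

\end{document}
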